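# Bayesian discovery of species in any number of areas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biodiversity surveys usually cover many sites, and planning them requires predicting how many distinct and shared species further sampling will reveal. Under the Vector of Finite Dirichlet Process prior, Colombi, Argiento, Camerlenghi and Paci found the joint law of these counts for two areas and left the general case open. We derive this law, in-sample and out-of-sample, for any number $d$ of areas. The in-sample law is a double sum and the predictive law of the distinct species is a single sum, whatever the value of $d$. Shared species are harder to predict: evaluating even the one-step-ahead coverage probability is #P-hard. Nevertheless, the coverage at any horizon can be approximated to any relative error in randomised polynomial time. We also approximate the predictive laws by explicit Gaussian mixtures, with a Berry–Esseen constant that does not depend on $d$.

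## 1 Introduction

A survey of several areas raises two questions about further sampling: how many new species will it find, and how many species will it show to be common to all the areas? We answer both within a Bayesian model for abundance data.

### 1.1 Estimators for a single area

The classical predictors of new species are those of Good (1953) and Good and Toulmin (1956). Lijoi et al. (2007) derived the whole predictive law under Gibbs-type priors, in terms of generalised factorial coefficients. These coefficients are expensive for large samples, which has motivated approximations such as the Gaussian credible intervals of Contardi et al. (2025).

### 1.2 Estimators for multiple areas

Franzolini et al. (2025) give a general framework for species sampling in several populations. The closest work to ours is Colombi et al. (2025), which uses the Vector of Finite Dirichlet Process (Vec-FDP) of Colombi et al. (2024). Their Theorems 3.1 and 4.1 give the in-sample and predictive joint laws of the local, global and shared counts for $d=2$. They pose as an open problem the treatment of $d>2$ without summing over exponentially many overlap statistics, and they also ask for scalable approximations. Stolf et al. (2026) allow many sites in a different model, for incidence data, and treat sharing between pairs of sites.

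Unions and intersections of uniform random subsets of one known population have been studied by Vatutin and Mikhailov (1982), Kalinka (2013) and Mao and Xue (2026), among others. Our in-sample count uses inclusion–exclusion, the standard tool for such problems. In prediction, however, each area discovers species from its own set of missing ones, and these sets overlap arbitrarily.

### 1.3 Summary of the contribution

Theorems 3.1 and 4.1 extend the two main theorems of Colombi et al. (2025) to every $d$ and add the number of shared species, which for $d>2$ is no longer determined by the other counts. Only one sum in the predictive formula can be exponentially large. Theorem 4.2 shows that this cost is unavoidable under standard complexity assumptions. Theorems 4.3 and 5.1 give approximations that scale with $d$.

Section 2 introduces the model, and Sections 3 and 4 treat the observed and the additional sample. Section 5 contains the Gaussian approximation and Section 6 a discussion. All proofs are in the Supplementary materials.

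## 2 Vector of Finite Dirichlet Processes

Let $M$ have probability mass function $q_M$ on the positive integers. Given $M$, take independent atoms $\tau_1,\dots,\tau_M$ from a diffuse distribution and independent weight vectors $\mathbf w_j\sim\mathrm{Dir}_M(\gamma_j,\dots,\gamma_j)$, for $j\in[d]=\{1,\dots,d\}$. The observations are conditionally independent, with

$$X_{j,i}\sim P_j=\sum_{l=1}^M w_{j,l}\,\delta_{\tau_l}.\tag{1}$$

The sample $\mathbf X$ contains $n_j\ge1$ individuals from area $j$. It shows $K_j=r_j$ species in area $j$ and $\mathcal K=r$ species overall. Of these, $\mathcal S=t$ are *shared*, meaning seen in every area. After $m_j\ge0$ further observations in each area, these counts increase by $K_j^+$, $\mathcal K^+$ and $\mathcal S^+$.

Write $(x)_n$ and $(x)_{n\downarrow}$ for rising and falling factorials, and set

$$V^r_{\mathbf n}=\sum_{h\ge1}\frac{(h)_{r\downarrow}\,q_M(h)}{\prod_j(\gamma_jh)_{n_j}},$$

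which is finite for $r\le\sum_jn_j$. The generalised factorial coefficients (Charalambides, 2002) satisfy $(\alpha+\gamma y)_m=\sum_k|C(m,k;-\gamma,-\alpha)|\,(y)_{k\downarrow}$, and the last argument is omitted when $\alpha=0$. The $k$th forward difference of $x\mapsto(n_j+\gamma_jx)_{m_j}$ is therefore

$$D_j(k;x)=\sum_{i=0}^k(-1)^{k-i}\binom ki\big(n_j+\gamma_j(x+i)\big)_{m_j}=k!\,\big|C(m_j,k;-\gamma_j,-(n_j+\gamma_jx))\big|.$$

Binomial coefficients vanish outside their usual range.

### 2.1 Posterior and predictive distribution

Given $M=h$, the observed species can be assigned to atoms in $(h)_{r\downarrow}$ ways. Each assignment has probability $\prod_j\{\prod_l(\gamma_j)_{n_{j,l}}/(\gamma_jh)_{n_j}\}$, where the $n_{j,l}$ are the abundances. Hence, as in Colombi et al. (2025),

$$\mathbb P(M=h\mid\mathbf X)=\frac{(h)_{r\downarrow}\,q_M(h)}{V^r_{\mathbf n}\prod_j(\gamma_jh)_{n_j}}.\tag{2}$$

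Label the observed species $1,\dots,r$ and the others $r+1,\dots,h$. Given $M=h$ and $\mathbf X$, the $\mathbf w_j$ are independent Dirichlet vectors with parameters $\gamma_j+n_{j,l}$.

Let $U_j\subseteq[h]$ be the set of species not yet seen in area $j$, and let $B_j\subseteq U_j$ be those found there by the additional sample. Put

$$u_j=h-r_j,\qquad \alpha_j=n_j+\gamma_jr_j,\qquad\beta_j=n_j+\gamma_jh.$$

**Lemma 2.1.** *Given $M=h$ and $\mathbf X$, the sets $B_1,\dots,B_d$ are independent, and $B_j$ equals any given $B\subseteq U_j$ with probability $D_j(|B|;r_j)/(\beta_j)_{m_j}$.*

## 3 In-sample analysis

The overlaps among $d$ samples are described by $2^d-1$ counts. The next result replaces the marginalisation over them by a sum over two indices $a,b\ge0$.

**Theorem 3.1.** *Under model (1), for any $d\ge2$, any $q_M$ and $r\le\sum_jn_j$,*

$$\begin{aligned}&\mathbb P(\mathcal K=r,\ \mathcal S=t,\ K_1=r_1,\dots,K_d=r_d)\\&\quad=V^r_{\mathbf n}\Big\{\prod_{j=1}^dr_j!\,|C(n_j,r_j;-\gamma_j)|\Big\}\sum_{a+b\le r}\frac{(-1)^{r-a-t}}{a!\,b!\,(r-a-b)!}\binom bt\prod_{j=1}^d\binom a{r_j-b}.\end{aligned}\tag{3}$$

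*The law of the two global counts is*

$$\mathbb P(\mathcal K=r,\mathcal S=t)=V^r_{\mathbf n}\sum_{a+b\le r}\frac{(-1)^{r-a-t}(b!)^{d-1}}{a!\,(r-a-b)!}\binom bt\prod_{j=1}^d|C(n_j,b;-\gamma_j,-\gamma_ja)|.\tag{4}$$

The proof is in Section S1. For $d=2$ we have $\mathcal S=K_1+K_2-\mathcal K$, so (3) is the law in Theorem 3.1 of Colombi et al. (2025).

## 4 Out-of-sample prediction

### 4.1 Joint predictive distribution

Let $O_j=U_j\cap[r]$ be the set of observed species absent from the sample of area $j$, and let $O=\bigcup_jO_j$. For $A\subseteq O$, write $\nu_j=|A\cap O_j|$ and

$$W_{k,s}(A,a,b)=\frac{(-1)^{k-a+|A|-s}}{a!\,b!\,(k-a-b)!}\binom{|A|+b}{s}.$$

**Theorem 4.1.** *Under model (1), for any $d\ge2$, any $q_M$ and $k\le\sum_jm_j$,*

$$\begin{aligned}&\mathbb P(\mathcal K^+=k,\ \mathcal S^+=s,\ K_1^+=k_1,\dots,K_d^+=k_d\mid\mathbf X)\\&\quad=\frac{V^{r+k}_{\mathbf n+\mathbf m}}{V^r_{\mathbf n}}\Big\{\prod_{j=1}^dD_j(k_j;r_j)\Big\}\sum_{A\subseteq O}\sum_{a+b\le k}W_{k,s}(A,a,b)\prod_{j=1}^d\binom{r-r_j-\nu_j+a}{k_j-\nu_j-b}.\end{aligned}\tag{5}$$

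Either the shared count or the local counts can be summed out explicitly.

**Proposition 1.** *Under the same assumptions, with $\mathbf K^+=(K_1^+,\dots,K_d^+)$,*

$$\mathbb P(\mathcal K^+=k,\mathbf K^+=\mathbf k\mid\mathbf X)=\frac{V^{r+k}_{\mathbf n+\mathbf m}}{V^r_{\mathbf n}}\sum_{a=0}^k\frac{(-1)^{k-a}}{a!\,(k-a)!}\prod_{j=1}^dD_j(k_j;r_j)\binom{r-r_j+a}{k_j},\tag{6}$$

$$\mathbb P(\mathcal K^+=k,\mathcal S^+=s\mid\mathbf X)=\frac{V^{r+k}_{\mathbf n+\mathbf m}}{V^r_{\mathbf n}}\sum_{A\subseteq O}\sum_{a+b\le k}W_{k,s}(A,a,b)\prod_{j=1}^dD_j(\nu_j+b;\,r-\nu_j+a),\tag{7}$$

$$\mathbb P(\mathcal K^+=k\mid\mathbf X)=\frac{V^{r+k}_{\mathbf n+\mathbf m}}{V^r_{\mathbf n}}\sum_{a=0}^k\frac{(-1)^{k-a}}{a!\,(k-a)!}\prod_{j=1}^d\big(n_j+\gamma_j(r+a)\big)_{m_j}.\tag{8}$$

Both results are proved in Section S1. For $d=2$, Equation (6) is the law in Theorem 4.1 of Colombi et al. (2025), with one sum in place of two.

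A set $A$ enters (5) and (7) only through $(|A|,\nu_1,\dots,\nu_d)$, and it contributes only if $\nu_j\le m_j$ for all $j$. The number of sets with given values of these indices is a coefficient of $\prod_{l\in O}(1+y\prod_{j:\,l\in O_j}x_j)$. Given the $V$ coefficients, the formulas therefore cost a polynomial times

$$\prod_{j=1}^d\big(1+\min\{m_j,\,r-r_j\}\big)\tag{9}$$

operations. By comparison, tracking how every overlap changes would require $3^d-2^d$ indices.

### 4.2 Discovering shared species

The shared coverage probability $\mathbb P(\mathcal S^+=0\mid\mathbf X)$ is the basis of the stopping rules in Colombi et al. (2025). We now ask whether the factor (9) can be avoided.

In this subsection $M-1$ is Poisson with mean $\Lambda$, as in their paper, and all parameters are rational. Let $N$ be $\sum_j(n_j+m_j)+\lceil\Lambda\rceil$ plus the bit length of the parameters. To *evaluate* a probability is to return it within $2^{-L}$, and "polynomial" refers to $N$ and $L$.

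**Theorem 4.2.** *Fix $\Lambda$ and $\gamma$. Let $\gamma_j=\gamma$ and $m_j=1$ for all $j$, and let $d$ and $\mathbf X$ be the input.*

1. *If every observed species is absent from at most one area, the law of $\mathcal S^+$ can be evaluated in polynomial time. If two absences are allowed, evaluating $\mathbb P(\mathcal S^+=0\mid\mathbf X)$ is #P-hard.*
2. *The law of $\mathcal S^+$ can always be evaluated in time $2^d\,\mathrm{poly}(N,L)$. Under the counting exponential time hypothesis (#ETH), time $2^{o(d)}\,\mathrm{poly}(N,L)$ is impossible.*
3. *If three absences are allowed, deciding for a given $s$ whether $\mathbb P(\mathcal S^+=s\mid\mathbf X)>0$ is NP-hard.*

The proof is in Section S2. By part 3, general point probabilities are hard to approximate within any factor. The coverage is an exception, even when it is too small for direct simulation.

**Theorem 4.3.** *Suppose that the $\gamma_j$ are bounded by a fixed constant. There is a randomised algorithm which, for any $d$, $\mathbf X$, $\mathbf m$ and $\varepsilon\in(0,1)$, returns $\mathbb P(\mathcal S^+=0\mid\mathbf X)$ within a factor $1\pm\varepsilon$ with probability at least $3/4$, in time polynomial in $N$ and $1/\varepsilon$.*

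The proof, in Section S3, represents the coverage as a weighted count of matchings.

## 5 Gaussian approximation

We return to a general $q_M$. Let $I_l\subseteq[d]$ be the set of areas where species $l$ appears in the enlarged sample. For a real function $f$ on the subsets of $[d]$ with $f(\varnothing)=0$, define the overlap statistic

$$T_f=\sum_lf(I_l).$$

A *cell* is a family $\{I:J\subseteq I,\ I\cap J'=\varnothing\}$, with $J$ and $J'$ disjoint. Let $\|f\|$ be the least value of $\sum_{i\ge1}|a_i|$ over the representations $f=a_0+\sum_{i\ge1}a_i\mathbf 1_{\mathcal C_i}$ by cells $\mathcal C_i$. Put

$$\kappa_f=\min\big\{\|f\|,\ \sqrt d\,(\max f-\min f)\big\}.$$

Then $\kappa_f\le1$ for the local, global and shared counts, for the number of species shared by any chosen set of areas, and for each region of the Venn diagram. For the number of species seen in at least $\ell$ areas, $\kappa_f\le\sqrt d$.

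Let $\mu_h$ and $\sigma_h^2$ be the mean and variance of $T_f$ given $M=h$ and $\mathbf X$, and let $\Phi_h$ be the distribution function of $\mathcal N(\mu_h,\sigma_h^2)$. Put $c_h=\min_j\alpha_j/\beta_j$. This is the smallest expected local sample coverage given $M=h$, and it is at least $\min_jr_j/h$.

**Theorem 5.1.** *For every $d$, $q_M$, $\mathbf X$, $\mathbf m$ and $f$,*

$$\sup_x\Big|\mathbb P(T_f\le x\mid\mathbf X)-E[\Phi_M(x)\mid\mathbf X]\Big|\le E\Big[\min\Big\{1,\frac{3840\,\kappa_f}{c_M\sigma_M}\Big\}\,\Big|\,\mathbf X\Big],\tag{10}$$

*where the minimum is $1$ if $\sigma_M=0$. Moreover, $c_hv_h\le\sigma_h^2\le2v_h$, where $v_h=\sum_l\operatorname{var}\{f(I_l)\mid M=h,\mathbf X\}$.*

The proof is in Section S4. Given $M=h$, the order $1/\sigma_h$ is optimal for counts, because an integer-valued variable with $\sigma_h\ge1$ has an atom of at least that order. Linear combinations of counts are again overlap statistics, so the theorem also describes joint behaviour.

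The mixture in (10) is a single sum against (2), and its moments are explicit. Any $i$ given species of $U_j$ are all found with probability $p_j(i)=D_j(i;h-i)/(\beta_j)_{m_j}$. Hence

$$E\Big[\binom{\mathcal S^+}{i}\,\Big|\,M=h,\mathbf X\Big]=\sum_{A\subseteq\bigcup_jU_j,\ |A|=i}\ \prod_{j=1}^dp_j(|A\cap U_j|),\qquad i=1,2.$$

The unobserved species contribute identical terms. For each $h$, these moments therefore take $O(dr^2)$ operations and $O(d)$ gamma function values, whatever the horizon $\mathbf m$.

## 6 Discussion

The exponential number of overlaps is no obstacle to in-sample analysis or to predicting distinct species. For shared species, the difficulty comes from species that have been observed but are missing from at least two areas, and Theorems 4.3 and 5.1 give ways around it.

Our results are theoretical, and we report no numerical study. The alternating sums need exact or high-precision arithmetic, and the constant in (10) is too large to certify accuracy in small surveys. We do not know whether the factor $\sqrt d$ can be removed for arbitrary $f$.

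# Supplementary materials

## S1 Proofs of the exact distributions

### S1.1 Proof of Lemma 2.1

Independence follows from that of the posterior weights. In area $j$, the species that are already seen or belong to $B$ have total Dirichlet parameter $\alpha_j+\gamma_j|B|$, out of $\beta_j$. The $m_j$th moment of their total weight gives

$$\mathbb P(B_j\subseteq B\mid M=h,\mathbf X)=(\alpha_j+\gamma_j|B|)_{m_j}/(\beta_j)_{m_j}.$$

Möbius inversion over the subsets of $B$ proves the claim. ∎

### S1.2 Proof of Theorem 4.1

Call a species $l\in\bigcup_jU_j$ *completed* if $l\in B_j$ whenever $l\in U_j$. Then $\mathcal S^+$ is the number of completed species.

Fix a set $F$ of $k$ unobserved species. Let $H$ count the tuples of sets $B_j\subseteq O_j\cup F$, with $|B_j|=k_j$, that cover $F$ and complete exactly $s$ species. This number depends on neither $h$ nor the choice of $F$. By Lemma 2.1, the probability in (5) is

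$$\sum_h\mathbb P(M=h\mid\mathbf X)\binom{h-r}kH\prod_j\frac{D_j(k_j;r_j)}{(\beta_j)_{m_j}}=\frac{V^{r+k}_{\mathbf n+\mathbf m}}{V^r_{\mathbf n}}\,\frac H{k!}\prod_jD_j(k_j;r_j).$$

Here we used (2), $(h)_{r\downarrow}(h-r)_{k\downarrow}=(h)_{(r+k)\downarrow}$ and $(\gamma_jh)_{n_j}(\beta_j)_{m_j}=(\gamma_jh)_{n_j+m_j}$.

To find $H$, first require only that a given $A\subseteq O$ and $b$ given members of $F$ be completed. This fixes $\nu_j+b$ elements of $B_j$. The other $k-b$ members of $F$ must still be covered. By inclusion–exclusion over which of them may be used, the number of such tuples is

$$H(A,b)=\sum_{a=0}^{k-b}(-1)^{k-b-a}\binom{k-b}a\prod_j\binom{r-r_j-\nu_j+a}{k_j-\nu_j-b}.$$

The sieve formula for the occurrence of exactly $s$ events now gives

$$H=\sum_{A\subseteq O}\sum_{b=0}^k(-1)^{|A|+b-s}\binom{|A|+b}s\binom kbH(A,b).$$

Dividing by $k!$ yields (5). ∎

### S1.3 Proofs of Proposition 1 and Theorem 3.1

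The sum $\sum_s(-1)^s\binom{|A|+b}s$ vanishes unless $A=\varnothing$ and $b=0$. Thus (5) gives (6), and (7) gives (8). Newton's forward difference formula states that

$$\sum_{k_j}D_j(k_j;x)\binom y{k_j-i}=D_j(i;x+y).$$

Applying it to (5) with $x=r_j$, $y=r-r_j-\nu_j+a$ and $i=\nu_j+b$ gives (7).

All these arguments remain valid for an empty initial sample, where $r=0$, $O=\varnothing$ and $V^0_{\mathbf 0}=1$. Equations (5) and (7) then become (3) and (4). ∎

## S2 Proof of Theorem 4.2

Counting the perfect matchings of a graph is #P-hard (Valiant, 1979). Under #ETH it cannot be done in time $2^{o(n)}$ on $n$ vertices (Curticapean, 2018). Deciding whether a 3-uniform hypergraph has a perfect matching is NP-hard (Karp, 1972).

For $h\ge r$ we have $(\gamma_jr)_{n_j}/(\gamma_jh)_{n_j}\le r/h$. Under the Poisson prior, (2) therefore gives

$$\frac{\mathbb P(M=h\mid\mathbf X)}{\mathbb P(M=r\mid\mathbf X)}\le\Big(\frac rh\Big)^{d-1}\frac{\Lambda^{h-r}}{(h-r)!}.\tag{S1}$$

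**Upper bounds.** The estimate (S1) applies to the terms of every $V$ coefficient, so ratios of these coefficients can be computed to relative error $2^{-L}$ in polynomial time. The rest of (7) is rational, and (9) is at most $2^d$.

If the $O_j$ are disjoint, multiply (7) by $z^s$ and sum over $s$. The dependence on $|A|$ becomes $(z-1)^{|A|}=\prod_j(z-1)^{\nu_j}$. The sum over $A$ is then a product of $d$ polynomials in $z$, computable in polynomial time.

**Construction.** Given a graph or hypergraph, create one species for each edge and one filler species, for a total of $r$. Create one area for each vertex. Its sample contains one individual of each edge species not incident to that vertex, and enough filler individuals to reach a common size $n\ge r$. Given $M=h$, the next observation in this area is any specified incident edge with probability $p_h=\gamma/(n+\gamma h)$.

**Part 2.** Take a graph on $d=2g\ge4$ vertices, and let $\mathsf m_i$ be its number of matchings with $i$ edges. Completing an edge species uses two observations, while completing an unobserved species uses all $d$. Hence $\mathcal S^+=g$ exactly when the observations form a perfect matching, and

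$$\mathbb P(\mathcal S^+=g\mid\mathbf X)=\mathsf m_g\,E[p_M^d\mid\mathbf X].$$

By (S1), the expectation is at least $e^{-\Lambda}p_r^d$ and can be evaluated in polynomial time. Polynomially many digits of the probability thus determine $\mathsf m_g$, which proves the lower bound.

**Part 3.** For a 3-uniform hypergraph on $3g\ge6$ vertices, the same argument shows that $\mathbb P(\mathcal S^+=g\mid\mathbf X)>0$ exactly when a perfect matching exists.

**Part 1.** Take a graph on $2g$ vertices, and add extra areas whose samples contain all $r$ species. Given $M=r$ these areas play no role, and inclusion–exclusion gives

$$\mathbb P(\mathcal S^+=0\mid M=r,\mathbf X)=\sum_{i=0}^g\mathsf m_i(-p_r^2)^i.\tag{S2}$$

This is an integer multiple of $Q^{-2g}$, where $Q=O(n)$ is the denominator of $p_r$. By (S1),

$$\mathbb P(M>r\mid\mathbf X)\le e^\Lambda\{r/(r+1)\}^{d-1},$$

which is below $Q^{-2g}/8$ after adding polynomially many areas. Evaluating the coverage within $Q^{-2g}/8$ and rounding then recovers (S2) exactly. The choices $n=r,\dots,r+g$ give $g+1$ distinct values of $p_r^2$, and interpolation yields $\mathsf m_g$. This is a polynomial-time Turing reduction. ∎

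## S3 Proof of Theorem 4.3

Condition on $M=h$ and $\mathbf X$. Put $g_j(k)=D_j(k;r_j)/(\alpha_j)_{m_j}$, and let $\mathsf e_k$ denote the $k$th elementary symmetric polynomial.

**Lemma S1.** *There are $\omega_{j,1},\dots,\omega_{j,m_j}>0$ such that $g_j(k)=k!\,\mathsf e_k(\omega_{j,1},\dots,\omega_{j,m_j})$.*

*Proof.* Drop the index $j$ and set $Q_i(y)=\sum_k|C(i,k;-\gamma,-\alpha)|y^k$. The definition of the coefficients gives $Q_0=1$ and

$$Q_{i+1}=(\alpha+i+\gamma y)Q_i+\gamma yQ_i'.$$

Suppose that the zeros $y_\nu$ of $Q_i$ are real. A nonreal zero of $Q_{i+1}$ would satisfy $(\alpha+i)/y+\gamma+\gamma\sum_\nu1/(y-y_\nu)=0$, whose left side has nonzero imaginary part. By induction all zeros are real, and they are negative because the coefficients are positive. Hence $Q_m(y)=(\alpha)_m\prod_i(1+\omega_iy)$. ∎

By Lemma 2.1, the conditional coverage is $Z\prod_j(\alpha_j)_{m_j}/(\beta_j)_{m_j}$, where $Z$ sums $\prod_jg_j(|B_j|)$ over the tuples that complete no species.

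**Step 1: relaxing a constraint.** Lemma S1 gives $g_j(k+1)\le g_j(1)g_j(k)$. Also

$$G:=\max_j\{1+g_j(1)\}=\max_j\prod_{i<m_j}\Big(1+\frac{\gamma_j}{\alpha_j+i}\Big)\le\max_j\{e(m_j+1)\}^{\gamma_j},$$

which is polynomial in $N$. If a tuple completes $l$, delete $l$ from $B_j$ for one fixed $j$ with $l\in U_j$. This map is injective, completes no further species, and divides the weight by at most $G-1$. Allowing any $i$ specified species to be completed thus increases $Z$ by a factor at most $G^i$.

**Step 2: the graph.** For each area $j$, create vertices $\langle j,1\rangle,\dots,\langle j,m_j\rangle$ and a *port* $(j,l)$ for each $l\in U_j$. Join $(j,l)$ to $\langle j,i\rangle$ with weight $2\omega_{j,i}$. The weight of a matching is the product of its edge weights. The matchings of these edges that use exactly the ports of $B_j$ have total weight $2^{|B_j|}g_j(|B_j|)$.

The constraints are imposed by a gadget; expressing a disjunction through matchings is an idea found in McQuillan (2013). For a species with ports $s_1,\dots,s_\delta$, where $\delta\ge1$, add a path

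$$y_0,\ x_1,\ y_1,\ \dots,\ x_\delta,\ y_\delta,$$

and join $s_i$ to both $x_i$ and $y_i$. All these edges have weight one.

Suppose we specify which ports are matched into the path and which path vertices stay uncovered. Then at most one matching of the gadget is possible. Indeed, proceeding from the left, a vertex that still needs a partner must take its port if that port remains to be used, and its right neighbour otherwise.

If every path vertex must be covered, $x_1$ is matched to its left. Whether $x_{i+1}$ is matched to its left differs from the same property of $x_i$ exactly when $s_i$ is used. Since there is no $x_{\delta+1}$, the matching exists exactly when an odd number of ports is used.

If $i\ge1$ ports are available, they have $2^{i-1}$ odd subsets, and the other ports have already contributed $2^{\delta-i}$. If none is available, the species is completed and the contribution is zero. The matchings covering all path vertices thus have total weight $Z\prod_l2^{\delta_l-1}$.

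**Step 3: passing to all matchings.** Let $P$ be the number of path vertices. Multiply each edge weight by $T$ once for each endpoint on a path. Let $\widetilde Z$ be the total weight of all matchings, divided by $T^P\prod_l2^{\delta_l-1}$.

Fix the set $Y$ of uncovered path vertices. Before the rescaling, a gadget meeting $Y$ contributes at most $2^{\delta_l}$, whether or not its species is completed. By Step 1, the set $Y$ contributes at most $(2G/T)^{|Y|}Z$ to $\widetilde Z$. Therefore

$$Z\le\widetilde Z\le(1+2G/T)^PZ,$$

and $T=\lceil G(P+1)/\varepsilon\rceil$ gives relative error $O(\varepsilon)$.

Jerrum and Sinclair (1989, Section 4) give a randomised algorithm for the total weight of the matchings of any graph with positive edge weights. It achieves relative error $\varepsilon$ in time polynomial in the input length, the largest weight and $1/\varepsilon$. Our weights are at most $\max\{2G,T^2\}$. The $\omega_{j,i}$ are roots of rational polynomials of polynomial size, so they can be computed to relative error $\varepsilon/N$ in polynomial time. This changes $\widetilde Z$ by a factor $1+O(\varepsilon)$.

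**Step 4: averaging over $M$.** Put $m=\sum_jm_j$. Given $M=r$, all the $B_j$ are empty with probability at least $r^{-m}$. By (S1), the values $h>r+i$ have posterior mass at most $e^{2\Lambda}2^{-i}\,\mathbb P(M=r\mid\mathbf X)$. Keeping $O(\Lambda+m\log r+\log(2/\varepsilon))$ values of $h$, and renormalising, therefore causes relative error $O(\varepsilon)$.

For each retained $h$, take the median of enough independent runs to make the total failure probability at most $1/4$. Rescaling $\varepsilon$ by a constant completes the proof. ∎

## S4 Proof of Theorem 5.1

Condition on $M=h$ and $\mathbf X$, and drop the subscript $h$. We show that $Ee^{\lambda T_f}$ has no complex zeros near the origin and deduce normality, a route used by Lebowitz et al. (2016) and Michelen and Sahasrabudhe (2019).

### S4.1 Technical preliminaries

Put $\xi_{j,l}=\mathbf 1\{l\in B_j\}$ for $l\in U_j$. By Lemmas 2.1 and S1, $Ez^{|B_j|}$ is proportional to $\sum_k(u_j)_{k\downarrow}\mathsf e_k(\omega_j)z^k$. This is the generating polynomial of the matchings of a complete bipartite graph with positive weights, so its zeros are real and negative (Heilmann and Lieb, 1972). Hence $|B_j|$ has the law of a sum of independent Bernoulli variables with some parameters $\theta_{j,1},\dots,\theta_{j,u_j}\in[0,1]$.

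Given its size, $B_j$ is uniform. We may therefore draw independent uniform bijections $\pi_j:U_j\to[u_j]$ and, given them, independent variables

$$\xi_{j,l}\sim\mathrm{Bernoulli}(\theta_{j,\pi_j(l)}).\tag{S3}$$

**Lemma S2.** *We have $cv\le\sigma^2\le2v$.*

*Proof.* Fix an area with $u\ge2$ and $m\ge1$. Let $Y_i$ be the number of its species still missing after $i$ further draws, and put $\zeta_i=EY_i$. In the Pólya urn, the next draw reduces $Y_i$ by one with probability $\epsilon_iY_i$, where $\epsilon_i=\gamma/(\beta+i)$. Thus $\zeta_{i+1}=(1-\epsilon_i)\zeta_i$. Writing $s_i=\zeta_i(1-\zeta_i/u)$, we get

$$\begin{aligned}\operatorname{var}Y_{i+1}&=(1-2\epsilon_i)\operatorname{var}Y_i+\epsilon_i\zeta_i(1-\epsilon_i\zeta_i),\\ s_{i+1}&=(1-2\epsilon_i)s_i+\epsilon_i\zeta_i(1-\epsilon_i\zeta_i/u).\end{aligned}$$

Both sequences start at zero, and $2\epsilon_i\le u\epsilon_i\le1-c$. Induction gives $cs_m\le\operatorname{var}Y_m\le s_m$. If $\rho$ is the correlation of two distinct indicators in this area, then $\operatorname{var}Y_m=s_m\{1+(u-1)\rho\}$. Hence $(u-1)|\rho|\le1-c$.

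Let $\chi_{j,l}$ be the standardised nonconstant indicators, and expand

$$f(I_l)-Ef(I_l)=\sum_{J\ne\varnothing}\hat f_l(J)\prod_{j\in J}\chi_{j,l}.$$

Then $v=\sum_{l,J}\hat f_l(J)^2$. Products with different $J$ are uncorrelated, since the areas are independent. For fixed $J$, the products are indexed by $l\in\bigcap_{j\in J}U_j$. Their covariance matrix has unit diagonal and off-diagonal entries $\prod_{j\in J}\rho_j$. Its absolute off-diagonal row sums are at most $1-c$, so its eigenvalues lie in $[c,2-c]$. Summing over $J$ proves the claim. ∎

### S4.2 Absence of zeros

**Lemma S3.** *If $|\lambda|\,\|f\|<\log2$, then $Ee^{\lambda T_f}\ne0$.*

*Proof.* Take a representation of $f$ attaining $\|f\|$. An intersection of cells is a cell or is empty. Expanding the exponential therefore gives $e^{\lambda(f-a_0)}=1+\sum_{\mathcal C}b_{\mathcal C}\mathbf 1_{\mathcal C}$, with $\sum|b_{\mathcal C}|\le e^{|\lambda|\|f\|}-1<1$. The polynomial

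$$\phi(z_1,\dots,z_d)=1+\sum_{\mathcal C=(J,J')}b_{\mathcal C}\prod_{j\in J}z_j\prod_{j\in J'}(1-z_j)$$

has no zero with all $z_j$ in the disc $\mathbb D=\{|z-\tfrac12|\le\tfrac12\}$, because there $|z|\le1$ and $|1-z|\le1$.

Let $F=\prod_l\phi(z_{1,l},\dots,z_{d,l})$, with $z_{j,l}=1$ for $l\notin U_j$. This polynomial is multi-affine. By (S3), $e^{-\lambda a_0h}Ee^{\lambda T_f}=\bar F(\theta)$, where $\bar F$ averages $F$ over the permutations of the variables within each area.

The Grace–Walsh–Szegő theorem (Rahman and Schmeisser, 2002, Section 3.4) states that a symmetric multi-affine polynomial, evaluated at points of a closed disc, takes the same value when all its arguments equal some single point of that disc. Apply it to one area at a time. Then $\bar F(\theta)$ is a value of $\bar F$ at a point with coordinates in $\mathbb D$ that are constant within each area. At such a point $\bar F=F\ne0$. ∎

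The next lemma adapts the inductive method of Barvinok (2017, 2024) to permutations of different sets.

**Lemma S4.** *Let $\phi_l$ be a complex function of $(\pi_j(l))_{j:\,l\in U_j}$, with $|\phi_l-1|\le\eta=1/(30\sqrt d)$. Then $E\prod_l\phi_l\ne0$.*

*Proof.* A *pinning* $\mathcal A$ is a compatible set of conditions $\pi_j(l)=x$. Let $Z(\mathcal A)$ be the sum of $\prod_l\phi_l$ over the bijections satisfying it. Put $\delta=1/(4\sqrt d)$ and $\tau=\sqrt{1-4\delta^2}$, so that $\tau^{2d}\ge3/4$. We prove three statements by downward induction on $|\mathcal A|$.

- (a) $Z(\mathcal A)\ne0$.
- (b) Exchanging the values in two conditions on the same $\pi_j$ changes $Z(\mathcal A)$ by at most $\delta|Z(\mathcal A)|$.
- (c) Compatibly replacing either $l$ or $x$ in one condition changes $Z(\mathcal A)$ by at most $2\delta|Z(\mathcal A)|$.

For a complete pinning, (a) is clear and (c) is vacuous. Otherwise, split $Z(\mathcal A)$ according to the image of an unpinned species, or the preimage of an unused value. By (a) and (c) for larger pinnings, each term makes an angle at most $\arcsin2\delta$ with the first. Thus

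$$|Z(\mathcal A)|\ge\tau\sum|\text{terms}|>0,\tag{S4}$$

which proves (a).

For (c), suppose that $x$ is replaced by $x'$. Split the original sum by the preimage of $x'$ and the new sum by the preimage of $x$. Corresponding terms differ by an exchange. By (b) for larger pinnings and (S4), the difference is at most $\delta|Z(\mathcal A)|/\tau\le2\delta|Z(\mathcal A)|$. If $l$ is replaced by $l'$, split by the images of $l'$ and $l$ instead.

For (b), let $l,l'$ be the two species involved. Split at most $2d$ times, until both are pinned in every area where they are missing. No splitting is needed for a complete pinning. In each resulting term the exchange alters only the common factor $\phi_l\phi_{l'}$, by a relative amount at most $(4\eta+2\eta^2)/(1-\eta)^2\le5\eta$. By repeated use of (S4), the total change is at most $5\eta\tau^{-2d}|Z(\mathcal A)|\le\delta|Z(\mathcal A)|$.

The empty pinning gives the lemma. ∎

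### S4.3 Conclusion of the proof

Assume $\sigma>0$ and put $R=1/(32\kappa_f)$. Note that $|f|\le\max f-\min f\le\kappa_f$. For $|\lambda|\le R$ we have $Ee^{\lambda T_f}\ne0$. If $\kappa_f=\|f\|$, this is Lemma S3. Otherwise apply Lemma S4 to $\phi_l=E[e^{\lambda f(I_l)}\mid\pi]$, using $e^{1/(32\sqrt d)}-1\le\eta$. Hence

$$\psi(\lambda)=\log Ee^{\lambda(T_f-\mu)}$$

is analytic on this disc, with $\psi(0)=0$.

Carlen et al. (2006) proved that $E\prod_lg_l(\pi(l))\le\prod_l\{Eg_l(\pi(l))^2\}^{1/2}$ for nonnegative functions $g_l$ and a uniform permutation $\pi$. Apply this successively to $\pi_1,\dots,\pi_d$ in (S3), and then use the conditional Jensen inequality. For real $|x|\le R$ we obtain

$$Ee^{x(T_f-\mu)}\le\prod_l\Big(Ee^{2x\{f(I_l)-Ef(I_l)\}}\Big)^{1/2}\le e^{2x^2v},$$

where the last step uses $e^y\le1+y+y^2$ for $|y|\le1$.

Thus $\operatorname{Re}\psi\le2R^2v$ on the disc. By Carathéodory's inequality, the $k$th Taylor coefficient of $\psi$ has modulus at most $4vR^{2-k}$. Consequently

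$$|\psi(\lambda)-\sigma^2\lambda^2/2|\le8v|\lambda|^3/R\qquad\text{for }|\lambda|\le R/2.$$

Put $\epsilon=8/(Rc\sigma)$ and take $\lambda=\mathrm iy/\sigma$, with $y$ real and $|y|\le1/(4\epsilon)$. Then $|\lambda|\le R/2$, and by Lemma S2 the remainder is at most $\epsilon|y|^3\le y^2/4$. Therefore

$$\big|Ee^{\mathrm iy(T_f-\mu)/\sigma}-e^{-y^2/2}\big|\le\epsilon|y|^3e^{-y^2/4}.$$

Esseen's smoothing inequality (Feller, 1971, Section XVI.3) bounds the conditional Kolmogorov distance by

$$\frac\epsilon\pi\int_{\mathbb R}y^2e^{-y^2/4}\,dy+\frac{96\,\epsilon}{\pi\sqrt{2\pi}}\le15\epsilon=\frac{3840\,\kappa_f}{c\sigma}.$$

This distance is also at most one. Averaging over (2) proves (10), and Lemma S2 gives the variance bounds. ∎
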